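\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Condition}[Theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Hf}{\mathfrak{H}}
\newcommand{\Vk}{\mathfrak{V}}
\newcommand{\Mk}{\mathfrak{M}}

\begin{document}

\title[Trained ResNets and idea registration]{A short proof that trained ResNets converge to idea registration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Owhadi's theorem that residual networks trained with scaled $L_2$ regularization converge, along subsequences of growing depth, to Hamiltonian flows that solve a registration problem. The proof uses the finite-dimensional Lagrange multiplier rule and the error bound for Euler's method. The multipliers of a trained network are its momenta, and a pigeonhole argument over the first layers bounds them independently of the depth. The existence of a Hamiltonian minimizer for the limit problem then follows from the convergence, so no calculus of variations in continuous time is needed. The original statement also contains a converse clause, according to which every minimizer of the limit problem is a limit of trained networks. We disprove this clause with a one-dimensional example and replace it by a correct one.
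\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
The main theorem of Owhadi \cite[Thm.~10.3 and Cor.~2.4]{Owhadi}\footnote{Numbers refer to the arXiv version of \cite{Owhadi} that bears the journal title.} describes the infinite depth limit of residual networks (ResNets) \cite{He} whose layers are penalized by the norm of a kernel $\Gamma$. It asserts that (1) the minimal training cost converges to the minimum of a continuous problem, called idea registration, (2) the initial momenta of trained networks accumulate only at optimal initial momenta of that problem, (3) along the corresponding subsequences the networks converge to the Hamiltonian flows issued from these momenta, and (4) conversely, every optimal momentum is reached in this way.

The proof in \cite{Owhadi} develops discrete and continuous mechanics side by side. Both problems are reduced to least action principles for the metric $\Gamma(q,q)^{-1}$ (Thm.~3.1 and 3.8 there). The continuous one is turned into a shooting problem by the Euler--Lagrange equations and a Legendre transform (Thm.~3.3 and 3.7), and the discrete one by the theory of variational integrators \cite{West}. Each shooting problem is shown to have a solution (Thm.~10.1 and 10.2). The two shooting functionals are then compared uniformly on a ball, which requires solving an implicit scheme for every initial momentum in that ball.

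This paper proves (1)--(3) from two elementary lemmas. A trained network has the least norm among networks with the same output on the data, so it has Lagrange multipliers. These obey the \emph{linear} recursion of backpropagation and therefore have comparable sizes at all layers. Some early layer has a bounded multiplier, because the data have barely moved there and $\Gamma$ is still invertible. Hence all multipliers are bounded (Lem.~\ref{lemmult}), and the network is, up to small errors, an Euler polygon of the Hamiltonian system. Limits of such polygons are optimal, because every competing flow can be cut into layers (Lem.~\ref{lemeuler}).

The argument never takes a variation in continuous time, never solves the implicit scheme, and uses compactness only in finite dimensions. It does not differentiate the loss, and it assumes that $\Gamma$ is invertible only at the data. No result of \cite{Owhadi} is used as an input.

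Assertion (4) is the only part of the theorem that we do not prove, and it is false (Prop.~\ref{propcounter}). It holds when the optimal momentum is unique, and it holds in general if trained networks are replaced by asymptotically optimal ones.

\subsection{Structure of the paper}
Sec.~\ref{secsetting} sets up the problems and states the theorem. Sec.~\ref{secproof} contains its proof, and Sec.~\ref{seccounter} the counterexample. Sec.~\ref{secfurther} records by-products of the proof, Sec.~\ref{secrelated} discusses earlier work, and the appendix covers losses other than the squared error.

\section{The infinite depth limit}\label{secsetting}

This section recalls the setting of \cite{Owhadi} (Sec.~\ref{subkernel}--\ref{submomenta}) and states the results (Sec.~\ref{subthm} and \ref{subcor}).

\subsection{Kernel and loss}\label{subkernel}
Let $\X$ be a finite-dimensional Euclidean space and let $X\in\X^N$ be the input data. Maps defined on $\X$ act on $\X^N$ entry by entry, and $|\cdot|$ denotes Euclidean and operator norms. For a kernel $\Gamma:\X\times\X\to\mathcal{L}(\X)$ and $q,p\in\X^N$, write $\Gamma(q,q)$ for the block matrix $(\Gamma(q_i,q_j))_{i,j}$ and $\Gamma(\cdot,q)p$ for the vector field $\sum_i\Gamma(\cdot,q_i)p_i$. Our hypotheses are those of \cite[Cond.~2.3 and Sec.~3.1]{Owhadi}.

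\begin{Condition}\label{cond}
(1) $\Gamma(X,X)\succeq rI$ for some $r>0$. (2) $\Gamma(x,x')=\psi^T(x)\psi(x')$, where $\psi:\X\to\mathcal{L}(\X,\F)$, the feature space $\F$ is finite-dimensional, and the derivatives of $\psi$ of order $0,1,2$ are continuous and bounded. (3) The loss $\ell:\X^N\to[0,\infty]$ is continuous.
\end{Condition}

The reproducing kernel Hilbert space $\cH_\Gamma$ consists of the fields $\psi^T\alpha$, $\alpha\in\F$, and is finite-dimensional. Write $\|\cdot\|$ for its norm. There is a constant $M$ such that, for all $u\in\cH_\Gamma$ and $q,p\in\X^N$,
\begin{equation}\label{eqrep}
\langle u,\Gamma(\cdot,q)p\rangle=p^Tu(q),\qquad |u(q)|\le M\|u\|,\qquad |Du(q)|\le M\|u\|\,.
\end{equation}
The two bounds then also hold at single points of $\X$.

\subsection{Warping regression and idea registration}
Fix $\nu>0$. A \emph{network} of depth $L$ is a tuple $(v_1,\dots,v_L)\in\cH_\Gamma^L$. Its flow is $\phi_s:=(I+v_s)\circ\cdots\circ(I+v_1)$, with $\phi_0:=I$, its trajectory is $q^s:=\phi_{s-1}(X)$, and its cost is
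\begin{equation}\label{eqJL}
J_L(v_1,\dots,v_L):=\frac{\nu}{2}L\sum_{s=1}^L\|v_s\|^2+\ell(q^{L+1})\,.
\end{equation}
Being continuous and coercive, $J_L$ attains its minimum $m_L$. A field $v\in L^2([0,1],\cH_\Gamma)$ is bounded and Lipschitz in $x$ with a constant that is integrable in $t$, so $\dot\phi=v(\phi,t)$, $\phi(x,0)=x$, has a unique solution $\phi^v$. Idea registration is the minimization of
\begin{equation}\label{eqJ}
J(v):=\frac{\nu}{2}\int_0^1\|v(\cdot,t)\|^2\,dt+\ell\big(\phi^v(X,1)\big)\,.
\end{equation}
Write\footnote{In \cite{Owhadi} the fields are also required to be continuous and Lipschitz. The limits obtained below lie in this smaller class and minimize $J$ over all of $L^2$, so the results hold for either class.} $m:=\inf J$. Both problems have a least action form. Let
$|w|_q^2:=\min\{\|u\|^2: u(q)=w\}$, with $\min\emptyset=\infty$. This equals $w^T\Gamma(q,q)^{-1}w$ whenever the inverse exists. The cost of a discrete path, or of a $C^1$ path, starting at $X$ is
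\begin{equation}\label{eqaction}
\frac{\nu}{2}L\sum_{s=1}^L|q^{s+1}-q^s|_{q^s}^2+\ell(q^{L+1}),\qquad\text{respectively}\qquad
\frac{\nu}{2}\int_0^1|\dot q|_q^2\,dt+\ell(q(1))\,.
\end{equation}

\subsection{Initial momenta}\label{submomenta}
Let $\Hf(q,p):=\frac12p^T\Gamma(q,q)p$. For $u=\Gamma(\cdot,q)p$, the symmetry of $\Gamma$ gives
\begin{equation}\label{eqdH}
\Hf(q,p)=\tfrac12\|u\|^2,\qquad \partial_p\Hf(q,p)=u(q),\qquad \partial_q\Hf(q,p)=Du(q)^Tp\,.
\end{equation}
Given $p_0\in\X^N$, let $(q,p)$ solve
\begin{equation}\label{eqham}
\dot q=\partial_p\Hf(q,p),\qquad \dot p=-\partial_q\Hf(q,p),\qquad (q,p)(0)=(X,p_0)\,,
\end{equation}
and set $v^{p_0}(\cdot,t):=\Gamma(\cdot,q(t))p(t)$. Since $\Hf$ is conserved, $\|v^{p_0}(\cdot,t)\|$ is constant, and it is at most $M|p_0|$ by \eqref{eqrep}. Thus $|\dot q|\le M^2|p_0|$ and $|\dot p|\le M^2|p_0|\,|p|$. The solution therefore exists on $[0,1]$ and
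\begin{equation}\label{eqpbound}
|p(t)|\le |p_0|\,e^{M^2|p_0|}\,.
\end{equation}
As $q(t)=\phi^{v^{p_0}}(X,t)$, the shooting functional satisfies
\begin{equation}\label{eqV}
\Vk(p_0):=\nu\,\Hf(X,p_0)+\ell(q(1))=J(v^{p_0})\ge m\,.
\end{equation}
Write $\Mk$ for the set of its minimizers.

With $h:=1/L$, the discrete counterpart of \eqref{eqham} is the implicit scheme
\begin{equation}\label{eqscheme}
\begin{cases}
q^{s+1}=q^s+h\,\partial_p\Hf(q^s,p^s), & 1\le s\le L,\quad q^1=X,\\
p^{s+1}=p^s-h\,\partial_q\Hf(q^{s+1},p^{s+1}), & 1\le s<L\,.
\end{cases}
\end{equation}
By \eqref{eqdH}, each solution generates a network $v_s=h\,\Gamma(\cdot,q^s)p^s$ with trajectory $(q^s)$ and cost
\begin{equation}\label{eqVL}
\Vk_L:=\nu h\sum_{s=1}^L\Hf(q^s,p^s)+\ell(q^{L+1})=J_L(v_1,\dots,v_L)\ge m_L\,.
\end{equation}
Write $\Mk_L$ for the set of values of $p^1$ among the solutions of \eqref{eqscheme} that minimize $\Vk_L$. We call $L\,\Gamma(X,X)^{-1}v_1(X)$ the \emph{initial momentum} of a network. For a network generated by \eqref{eqscheme} it equals $p^1$.

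\subsection{Convergence of minimal values and minimizers}\label{subthm}
Parts (1)--(3) of the following theorem contain all of \cite[Thm.~10.3]{Owhadi} except its converse clause. Part (4) replaces that clause.

\begin{Theorem}\label{thm}
Assume Cond.~\ref{cond} and\footnote{This is automatic if $\ell(X)<\infty$. If $m=\infty$ then $m_L\to\infty$, since Lem.~\ref{lemmult} and \eqref{eqcost}, applied along a subsequence with bounded $m_L$, would give a $p_0$ with $\Vk(p_0)<\infty$.} $m<\infty$. There are constants $L_0,B,C$ such that the following holds, with $L\ge L_0$ throughout.
\begin{enumerate}
\item The discrete problems \eqref{eqJL}, \eqref{eqaction}, \eqref{eqVL} attain the common minimum $m_L$, the continuous problems \eqref{eqJ}, \eqref{eqaction}, \eqref{eqV} attain the common minimum $m$, and $m_L\to m$.
\item $\Mk_L$ is the set of initial momenta of the minimizers of $J_L$, and it lies in the ball of radius $B$. The adherence values of $(\Mk_L)_L$ form a nonempty subset of $\Mk$.
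\item For each $L$ choose a minimizer of $J_L$, with flow $\phi^L_s$ and initial momentum $p^1_L$. If $p^1_L\to p_0$ along a subsequence, then $v:=v^{p_0}$ minimizes $J$, the path $q:=\phi^v(X,\cdot)$ minimizes \eqref{eqaction}, and
\begin{equation}\label{eqflows}
\sup_{x\in\X,\;t\in[0,1]}\big|\phi^L_{\lfloor tL\rfloor}(x)-\phi^v(x,t)\big|\le C\Big(\frac1L+|p^1_L-p_0|\Big)\,.
\end{equation}
In particular, along this subsequence the flows converge uniformly to $\phi^v$, and the interpolated trajectories converge uniformly to $q$.
\item For every minimizer $v$ of $J$ there are networks of cost $m_L+o(1)$ whose flows converge uniformly to $\phi^v$. If $v=v^{p_0}$, their initial momenta converge to $p_0$.
\end{enumerate}
\end{Theorem}

If $\Mk$ is a single point, then (2) and (3) show that every sequence of minimizers converges, so the original converse holds in that case.

\subsection{Convergence of regressors}\label{subcor}
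Let $\Y$ be a finite-dimensional Euclidean space, $Y\in\Y^N$ and $\lambda>0$. Let $K:\X\times\X\to\mathcal{L}(\Y)$ be a continuous\footnote{\cite[Cond.~2.2]{Owhadi} is worded as continuity in one variable, but it serves there to make \eqref{eqridge} continuous, so we read it as joint continuity. Separate continuity does not even give minimizers: take $\X=\Y=\R$, $N=1$, $X=0$, $Y=1$, $\Gamma\equiv1$ and $K(x,x')=e^{-(1/x-1/x')^2}$, extended by $0$ where $xx'=0$.} kernel. The \emph{full} problems are obtained from \eqref{eqJL} and \eqref{eqJ} by replacing $\ell(q)$ with $\lambda\|f\|_K^2+|f(q)-Y|^2$ and minimizing over $f\in\cH_K$ as well. The next statement is \cite[Cor.~2.4]{Owhadi}, again without the converse.

\begin{Corollary}\label{cor}
Assume Cond.~\ref{cond}.(1)--(2). The minimum of the full discrete problem converges to that of the full continuous problem. Any sequence $(v^L_1,\dots,v^L_L,f_L)$ of discrete minimizers can be partitioned into subsequences along each of which $f_L\circ\phi^L_L$ converges, locally uniformly, to $f\circ\phi^v(\cdot,1)$ for some minimizer $(v,f)$ of the continuous problem.
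\end{Corollary}

\begin{proof}
For fixed $q$, the minimization over $f$ is a ridge regression. Its unique solution and its value are
\begin{equation}\label{eqridge}
f_q=K(\cdot,q)\big(K(q,q)+\lambda I\big)^{-1}Y,\qquad \ell(q)=\lambda Y^T\big(K(q,q)+\lambda I\big)^{-1}Y\,.
\end{equation}
Apply Thm.~\ref{thm} to this $\ell$. The minima converge by (1). Since $f_q(x)$ is continuous in $(q,x)$, (2) and (3) show that every infinite set of depths contains a subsequence of the required kind. To obtain a partition, repeatedly extract such a subsequence from the unused depths, keep every second term, and adjoin the least unused depth.
\end{proof}

\section{Analysis through Lagrange multipliers}\label{secproof}

This section proves the two lemmas and then Thm.~\ref{thm}. Write $t_s:=(s-1)h$ and $I_s:=[t_s,t_{s+1}]$.

\subsection{Multipliers are bounded momenta}
We use the multiplier rule in its textbook form: if $w$ minimizes a $C^1$ function $E$ on a level set of a $C^1$ map $Q$ between Euclidean spaces, and $DQ(w)$ is onto, then $\nabla E(w)=DQ(w)^Tp$ for some $p$.

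\begin{Lemma}\label{lemmult}
For every $R>0$ there is a $B$ with the following property. If $L\ge4M^2R^2$ and $m_L\le\nu R^2/2$, then every minimizer of $J_L$ is generated by a solution of \eqref{eqscheme} with $\max_s|p^s|\le B$.
\end{Lemma}

\begin{proof}
A minimizer satisfies $L\sum_s\|v_s\|^2\le R^2$. By Cauchy--Schwarz,
\begin{equation}\label{eqsmall}
M\|v_s\|\le\tfrac12,\qquad \sum_{k<s}\|v_k\|\le R\sqrt{t_s},\qquad |q^s-X|\le MR\sqrt{t_s}\,.
\end{equation}
So $A_s:=I+Dv_s(q^s)$ is invertible, and $|A_s^{\pm1}|\le e^{2M\|v_s\|}$.

The minimizer also minimizes $\frac L2\sum_s\|v_s\|^2$ among networks with the same output $q^{L+1}$. The derivative of this output with respect to $v_s$ is $u\mapsto A_L\cdots A_{s+1}u(q^s)$. For $s=1$ this map is onto, because $\Gamma(X,X)$ is invertible. Let $p^L$ be the resulting multiplier and set $p^{s-1}:=A_s^Tp^s$. The multiplier rule reads $L\langle v_s,u\rangle=(p^s)^Tu(q^s)$ for all $u\in\cH_\Gamma$, that is, $Lv_s=\Gamma(\cdot,q^s)p^s$. By \eqref{eqdH}, the recursions $q^{s+1}=q^s+v_s(q^s)$ and $p^{s-1}=p^s+Dv_s(q^s)^Tp^s$ are then exactly \eqref{eqscheme}. The bound on $A_s^{\pm1}$ gives
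\begin{equation}\label{eqcomparable}
|p^k|\le e^{2MR}\,|p^s|\qquad\text{for all }k,s\,.
\end{equation}

It remains to bound one momentum. Choose $\delta\in(0,1]$ such that $\Gamma(q,q)\succeq\frac r2I$ whenever $|q-X|\le MR\sqrt\delta$. At least $\delta L$ layers have $t_s\le\delta$, and $\sum_s\|Lv_s\|^2\le LR^2$. For one of these layers we therefore have, using \eqref{eqsmall},
\[
\tfrac r2|p^s|^2\le(p^s)^T\Gamma(q^s,q^s)p^s=\|Lv_s\|^2\le R^2/\delta\,.
\]
By \eqref{eqcomparable} we can take $B=e^{2MR}R\sqrt{2/(r\delta)}$.
\end{proof}

\subsection{Euler's method}
The second lemma is the classical error bound for Euler polygons.

\begin{Lemma}\label{lemeuler}
Let $S$ be a subset of a Euclidean space and let $a\in L^2(0,1)$. Let $F(z,t)$ be measurable in $t$, with $F(\cdot,t)$ bounded by $a(t)$ and $a(t)$-Lipschitz on $S$. Suppose that $z:[0,1]\to S$ solves $\dot z=F(z,t)$ and that $z^1,\dots,z^{L+1}\in S$ satisfy $z^{s+1}=z^s+\int_{I_s}F(z^s,t)\,dt+e_s$. Then
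\[
\max_s|z^s-z(t_s)|\le e^{\|a\|_{L^2}}\Big(|z^1-z(0)|+h\|a\|_{L^2}^2+\sum_s|e_s|\Big)\,.
\]
\end{Lemma}

\begin{proof}
Let $a_s:=\int_{I_s}a$ and $d_s:=|z^s-z(t_s)|$. On $I_s$ we have $|z^s-z(t)|\le d_s+a_s$, so $d_{s+1}\le(1+a_s)d_s+a_s^2+|e_s|$. Iterate, and use the Cauchy--Schwarz bounds $\sum_sa_s\le\|a\|_{L^2}$ and $\sum_sa_s^2\le h\|a\|_{L^2}^2$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm}}\label{subproof}

\subsubsection*{Step 1: every flow is close to a network}
Given $u\in L^2([0,1],\cH_\Gamma)$, consider the network $u_s:=\int_{I_s}u(\cdot,t)\,dt$. By Cauchy--Schwarz, $L\sum_s\|u_s\|^2\le\int_0^1\|u\|^2\,dt$. By Lem.~\ref{lemeuler} with $F=u$, $a(t)=M\|u(\cdot,t)\|$ and $e_s=0$, its flow satisfies $\phi_s(x)=\phi^u(x,sh)+\cO(h)$ uniformly in $x$ and $s$. Since $\ell$ is continuous, $\limsup_LJ_L(u_1,\dots,u_L)\le J(u)$. Hence
\begin{equation}\label{equpper}
\limsup_{L\to\infty}m_L\le m\,.
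\end{equation}

\subsubsection*{Step 2: every trained network is close to a Hamiltonian flow}
By \eqref{equpper} there is an $L_0$ such that Lem.~\ref{lemmult} applies, with $R^2=2(m+1)/\nu$, to all $L\ge L_0$. With \eqref{eqVL}, it gives $\min\Vk_L=m_L$ and the first sentence of (2).

Take a minimizer of $J_L$ with its momenta $p^s$, and set $p^{L+1}:=p^L$. Take any $x\in\X$ and any $p_0$ with $|p_0|\le B$, and let $(q,p)$ solve \eqref{eqham}. We compare
\[
z^s:=\big(q^s,p^s,\phi_{s-1}(x)\big)\qquad\text{with}\qquad z(t):=\big(q(t),p(t),\phi^{v^{p_0}}(x,t)\big)\,.
\]
We have $\dot z=F(z)$, where $F(q,p,x):=(\partial_p\Hf,-\partial_q\Hf,\Gamma(x,q)p)$. By \eqref{eqpbound}, all these points lie in the convex set $S:=\{|p|\le Be^{M^2B}\}$, on which $F$ and $\Hf$ are bounded and Lipschitz by Cond.~\ref{cond}.(2). By \eqref{eqscheme}, $z^{s+1}-z^s=\cO(h)$. For $s<L$ this increment differs from $hF(z^s)$ only in that the middle component of $F$ is evaluated at $z^{s+1}$. Thus $e_s=\cO(h^2)$ for $s<L$, and $e_L=\cO(h)$. Lem.~\ref{lemeuler} gives
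\begin{equation}\label{eqshadow}
\max_s|z^s-z(t_s)|=\cO(\varepsilon),\qquad \varepsilon:=h+|p^1-p_0|\,,
\end{equation}
with a constant independent of $L$, $x$, $p_0$ and the minimizer. As $\dot z$ is bounded, this proves \eqref{eqflows}. Since $\Hf$ is conserved by \eqref{eqham}, inserting \eqref{eqshadow} in \eqref{eqVL} also gives
\begin{equation}\label{eqcost}
m_L=\nu\,\Hf(X,p_0)+\cO(\varepsilon)+\ell\big(q(1)+\cO(\varepsilon)\big)\,.
\end{equation}

\subsubsection*{Step 3: limits are optimal}
Suppose that $p^1_L\to p_0$ along a subsequence. By \eqref{eqcost}, $m_L\to\Vk(p_0)$ along it. By \eqref{eqV} and \eqref{equpper},
\[
m\le J(v^{p_0})=\Vk(p_0)\le m\,.
\]
So $v^{p_0}$ minimizes $J$, $\min\Vk=m$, and $p_0\in\Mk$. Since $|p^1_L|\le B$, every subsequence contains such a subsequence. Hence $m_L\to m$, and (2) holds.

For (4), use the networks of Step 1 with $u=v$. Their costs lie between $m_L$ and $m+o(1)$. Their flows converge uniformly, since $\phi^v$ moves by $\cO(\sqrt h)$ on each $I_s$. If $v=v^{p_0}$, then $Lu_1(X)\to v(X,0)=\Gamma(X,X)p_0$.

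Only the statements about \eqref{eqaction} remain. When $|w|_q$ is finite, it is attained at $u=\Gamma(\cdot,q)\Gamma(q,q)^+w$, where $^+$ denotes the pseudoinverse, and this $u$ is a Borel function of $(q,w)$. A path of finite cost is thus the trajectory of a network, or of a field, with the same cost. So the two costs in \eqref{eqaction} are at least $m_L$ and $m$. Since $|u(q)|_q\le\|u\|$, these values are attained by the trajectories of the minimizers of $J_L$ and of $v^{p_0}$. \qed

\section{Depth can select among minimizers}\label{seccounter}

This section shows that the inclusion in Thm.~\ref{thm}.(2) can be strict. In \cite{Owhadi}, equality is inferred from the uniform convergence of the shooting functionals, but uniform convergence yields only the inclusion. In the following example the continuous problem has two minimizers of equal cost, and the discretization error favors the same one at every depth.

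Take $\X=\Y=\F=\R$, $N=1$, $X=0$, $Y=2$, $\lambda=1$, $\nu=2$, and
\begin{gather*}
\psi(x):=2+\tanh x,\qquad G(x):=\int_0^x\frac{d\xi}{\psi(\xi)}\,,\\
\Gamma(x,x'):=\psi(x)\psi(x'),\qquad K(x,x'):=G(x)G(x')\,.
\end{gather*}
The loss \eqref{eqridge} is $\ell(q)=4/(1+G(q)^2)$. Cond.~\ref{cond} holds, $K$ and $\ell$ are smooth, and $\Gamma(q,q)\ge1$ for all $q$.

\begin{Proposition}\label{propcounter}
In this example $\Mk=\{-\frac12,\frac12\}$, and the corresponding regressors are $1-G$ and $1+G$. For every sequence of discrete minimizers, the initial momenta converge to $-\frac12$ and the regressors converge to $1-G$.
\end{Proposition}

\begin{proof}
The elements of $\cH_\Gamma$ are the fields $a\psi$, $a\in\R$, and $\|a\psi\|=|a|$. The field $v^{p_0}$ is continuous in $t$ and has constant norm, so it equals $y\psi$ for all $t$, with $y:=2p_0$. Its flow satisfies $G(\phi(x,t))=G(x)+yt$. Hence
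\[
\Vk(p_0)=g(y),\qquad\text{where}\quad g(y):=y^2+\frac{4}{1+y^2}=3+\frac{(y^2-1)^2}{1+y^2}\,.
\]
So $m=3$ and $\Mk=\{\pm\frac12\}$. For $y=\pm1$, \eqref{eqridge} gives $f=\pm G$, and $f\circ\phi(\cdot,1)=1\pm G$.

Now consider a network $v_s=a_s\psi$, and let $y:=G(q^{L+1})$. Since $G$ is strictly concave,
\begin{equation}\label{eqconcave}
G(q^{s+1})\le G(q^s)+G'(q^s)\,a_s\psi(q^s)=G(q^s)+a_s\,,
\end{equation}
with strict inequality if $a_s\ne0$. If $y\ge0$, then $y^2\le(\sum_sa_s)^2\le L\sum_sa_s^2$, so $J_L\ge g(y)\ge3$. On the other hand, the choice $a_s=-1/L$ gives $y<-1$ and $J_L=1+4/(1+y^2)<3$. Thus every minimizer, at every depth, has $G(q^{L+1})<0$. By Thm.~\ref{thm}, the bounded sequence $p^1_L$ can accumulate only at $-\frac12$. The convergence of the regressors follows from \eqref{eqflows} and \eqref{eqridge}.
\end{proof}

\section{Further results}\label{secfurther}

This section collects consequences of the estimates of Sec.~\ref{secproof}.

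\subsection{Near conservation of the norm of the layers}
Taking $p_0=p^1$ in \eqref{eqshadow} gives
\[
\|Lv_s\|^2=2\Hf(q^s,p^s)=2\Hf(X,p^1)+\cO(1/L)
\]
for every minimizer of $J_L$. Moreover, for large $L$ the maps $p\mapsto p+h\,\partial_q\Hf(q,p)$ are injective on $\{|p|\le B\}$, so a minimizer is determined by its initial momentum. This recovers, for large $L$ and without backward error analysis, the corresponding assertions of \cite[Thm.~10.2]{Owhadi}.

\subsection{The rate of convergence of minimal values}
If $\ell$ is finite and locally Lipschitz, then $|m_L-m|=\cO(1/L)$. Indeed, Step 1 applied to a minimizer of $J$ gives $m_L\le m+\cO(h)$, and \eqref{eqcost} with $p_0=p^1$ gives $m\le\Vk(p^1)=m_L+\cO(h)$.

This rate cannot be improved. In Sec.~\ref{seccounter}, the trajectory for $a_s=-1/L$ stays in $[-3,0]$, where $G''$ is bounded above by a negative constant. Each inequality \eqref{eqconcave} then has a gap of at least $c/L^2$, and so $m_L\le3-c'/L$, with $c,c'>0$.

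\subsection{Singular kernel matrices}
ResNets with activation $\mathbf a$ correspond to $\Gamma(x,x')=(\mathbf a(x)^T\mathbf a(x')+1)I$. For this kernel Cond.~\ref{cond}.(1) fails as soon as $N>\dim\X+1$. That hypothesis can be dropped if $\ell$ is finite and $C^1$. In this case the equation $\nabla J_L=0$ supplies the multiplier $p^L=-\nabla\ell(q^{L+1})/\nu$ in Lem.~\ref{lemmult}. It is bounded by \eqref{eqsmall}, and \eqref{eqcomparable} bounds the others. With $p^1_L$ defined by backpropagation from this $p^L$, the proofs of Thm.~\ref{thm}.(1), Thm.~\ref{thm}.(3) and Cor.~\ref{cor} are unchanged.

\section{Related work}\label{secrelated}

\subsection{Registration and geodesic shooting}
The problems and the theorem are due to Owhadi \cite{Owhadi}. We also take from that paper the indexing of minimizers by initial momenta, the comparison of \eqref{eqscheme} with \eqref{eqham}, and the argument for \eqref{eqpbound}. The Hamiltonian system comes from landmark matching and geodesic shooting \cite{JM,MTY}. Younes \cite{Younes} applies such flows to supervised learning. Our proof does not need the fact that \emph{every} minimizer of $J$ is Hamiltonian \cite[Thm.~10.1]{Owhadi}, and we do not reprove it.

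\subsection{Weak compactness and variational convergence}
The usual alternative to shooting is the direct method, as in \cite{DGM}, combined with $\Gamma$-convergence. Our Step 1 is the standard recovery sequence of that method. Thorpe and van Gennip \cite{TvG} obtain deep limits of ResNets in this way, with a penalty on the differences between consecutive layers. Rumpf and Wirth \cite{RW} treat discrete geodesics with fixed endpoints for a uniformly coercive metric. They also bound the energy error and the individual steps by $\cO(1/L)$. Scagliotti \cite{Scagliotti} uses the weak continuity of flows that are linear in the control to study the limit of large data sets.

Applied to \eqref{eqJL}, this method produces a minimizer in $L^2$. Separate arguments are then needed to show that the minimizer is continuous in time, that it is Hamiltonian, and that the initial momenta converge, since convergence in $L^2$ says nothing about a single layer. Here all three follow from the bound of Lem.~\ref{lemmult}, which also makes weak compactness unnecessary.

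\subsection{Multipliers and backpropagation}
Backpropagation is derived from Lagrange multipliers in \cite{LeCun}. The fact that the states and multipliers of a discretized control problem follow a symplectic scheme is well known \cite{Hager,SanzSerna,Benning}. Obtaining continuous optimality conditions as limits of discrete ones goes back to Euler, and has been developed by Mordukhovich \cite{Mordukhovich} as the method of discrete approximations. Han et al.\ \cite{Han} compare backpropagated multipliers with continuous adjoints to order $1/L$, assuming bounds on the trained parameters that are uniform in the depth.

The tools of Sec.~\ref{secproof} are therefore classical. What this paper adds is the pigeonhole bound on the momenta, the observation that this bound suffices for the whole convergence theorem, and the counterexample to its converse.

\appendix

\section{Other output losses}

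Cor.~\ref{cor} remains true if the squared error is replaced by any continuous loss $\ell_\Y:\Y^N\times\Y^N\to[0,\infty]$, provided that the continuous problem has a finite value. Only the use of the explicit formulas \eqref{eqridge} has to be replaced. Let
\[
E(f,q):=\lambda\|f\|_K^2+\ell_\Y(f(q),Y),\qquad \ell(q):=\inf_{f\in\cH_K}E(f,q)\,.
\]
As an infimum of continuous functions, $\ell$ is upper semicontinuous.

Suppose that $q_n\to q$ and that $E(f_n,q_n)$ has a finite limit. Then $(f_n)$ is bounded in $\cH_K$, so a subsequence converges weakly to some $f$. Since $K$ is continuous, $x\mapsto K(\cdot,x)y$ is continuous in norm for each $y\in\Y$. Hence, along this subsequence, $f_n(x_n)\to f(x)$ whenever $x_n\to x$. In other words $f_n\to f$ locally uniformly, and consequently
\[
\ell(q)\le E(f,q)\le\lim_nE(f_n,q_n)\,.
\]
Taking $f_n$ optimal for $q_n$ to within $1/n$ shows that $\ell$ is lower semicontinuous. So $\ell$ is continuous and Thm.~\ref{thm} applies. The same choice with $q_n=q$ shows that the infimum defining $\ell(q)$ is attained. Taking $f_n$ optimal for $q_n$ shows that $f$ is optimal for $q$. The proof of Cor.~\ref{cor} now goes through with one more extraction of a subsequence.

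\end{document}
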